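# A SHORT PROOF OF THE FORMULA FOR THE RADIUS OF ROBUST FEASIBILITY OF LINEAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, Jeyakumar, Li and Vicente-Pérez showed that, for a feasible system of arbitrarily many linear inequalities in $\mathbb{R}^n$ under Euclidean ball uncertainty, the radius of robust feasibility is the distance from the origin to the hypographical set of the system. We give a short proof of this theorem in its full generality. It uses only the Cauchy–Schwarz inequality and one projection onto a closed convex set, and it exhibits a robust feasible point for each uncertainty level below the radius. The same projection decides whether the radius is attained.

**Key words.** Linear semi-infinite programming, robust optimization, radius of robust feasibility, hypographical set

**AMS subject classifications.** 90C29, 90C31, 90C34

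## 1. Introduction

Let $T$ be a nonempty index set of any cardinality, and consider the nominal program

$$(P)\qquad \operatorname*{V-min}_{x\in\mathbb{R}^n}\ \left(c_1^\top x,\dots,c_m^\top x\right)\quad\text{s.t.}\quad \bar v_t^\top x\ge \bar w_t,\ \ \forall t\in T,$$

in which $m$ linear objectives are minimized simultaneously. Suppose that each coefficient vector $(\bar v_t,\bar w_t)\in\mathbb{R}^n\times\mathbb{R}$ is known only up to an error of Euclidean norm at most $\alpha\ge0$. The *robust counterpart* of $(P)$, in the sense of [1], then has the feasible set

$$X_\alpha:=\left\{x\in\mathbb{R}^n:\ v^\top x\ge w,\ \ \forall (v,w)\in(\bar v_t,\bar w_t)+\alpha\mathbb{B}_{n+1},\ t\in T\right\},$$

where $\mathbb{B}_{n+1}$ is the closed unit ball. When $X_0\neq\emptyset$, the *radius of robust feasibility* is

$$\rho:=\sup\{\alpha\ge0:\ X_\alpha\ne\emptyset\}.\tag{1.1}$$

Three questions arise.

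I. (*Computing the radius*) How is $\rho$ expressed through the nominal data?

II. (*Finding robust feasible points*) Given $0\le\alpha<\rho$, how is a point of $X_\alpha$ obtained?

III. (*Deciding attainment*) When is $X_\rho$ nonempty?

Goberna, Jeyakumar, Li and Vicente-Pérez [6, Theorem 2.3] answered the first question: $\rho$ is the distance from the origin to the *hypographical set*

$$H:=\operatorname{conv}\{(\bar v_t,\bar w_t):t\in T\}+\mathbb{R}_+(0_n,-1)\tag{1.2}$$

of Cánovas, López, Parra and Toledo [2]. The proof in [6] takes place in the space of all systems indexed by $T$. It combines a dual criterion for feasibility, involving the closure of a cone, with six results on ill-posedness from [2, 3].

For finite $T$, more direct proofs are available. The one in [7, Theorem 3] uses the dual criterion, computes the distance to the infeasible systems, and removes the closure from the cone by a lemma based on separation and a case analysis of sequences of multipliers. The argument of [5, Theorem 3.1], written for conic programs, dispenses with the space of systems. It retains the dual criterion and the closure lemma, which is proved there for compact convex sets of coefficients. Other uncertainty sets are treated in [4], and [8] surveys the subject.

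In this paper we prove the formula for arbitrary $T$, assuming only that $X_0\ne\emptyset$. Compared with the proofs in [5, 6, 7], the argument needs no dual criterion, no closure lemma and no space of systems. It answers question I by answering question II. If $(a,b)$ is the point of least norm in the closure of $H$ and $x^0\in X_0$, then

$$x=\frac{a+\varepsilon x^0}{\varepsilon-b}$$

belongs to $X_\alpha$, for an explicit $\varepsilon>0$, whenever $0\le\alpha<\|(a,b)\|$.

The ingredients are classical. The worst case of a linear constraint over a ball is a standard computation [1]. That the point of least norm in a convex set gives the best separating direction is minimum norm duality [9, Section 5.8]. For finite homogeneous systems this is the familiar description of the margin [10, Proposition 1]. Tilting a vertical hyperplane with the help of a nonvertical one is the device used in the proof of [11, Theorem 12.1]. Our contribution is to show that these steps suffice for the whole theorem.

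Section 2 contains the proof. Section 3 answers question III and recovers the distance to infeasibility. The projection lemma is proved in the appendix, so that no result is used without proof.

## 2. Radius of robust feasibility

We write $\|\cdot\|$ for the Euclidean norm, $0_n$ for the origin of $\mathbb{R}^n$, and $\operatorname{cl}$ for closure. Put

$$z_t:=(\bar v_t,\bar w_t),\qquad \hat x:=(x,-1)\ \text{ for }x\in\mathbb{R}^n,\qquad \delta:=d(0_{n+1},H)=\inf_{z\in H}\|z\|.$$

Let $p=(a,b)\in\mathbb{R}^n\times\mathbb{R}$ be the point of least norm in $\operatorname{cl}H$. Then $\|p\|=\delta$, and the usual projection inequality (Lemma A.1) reads

$$z^\top p\ge\delta^2\quad\text{for all }z\in H.\tag{2.1}$$

**THEOREM 2.1. [Radius formula; [6, Theorem 2.3]]** *Let $T$ be an arbitrary nonempty set, and let $(\bar v_t,\bar w_t)\in\mathbb{R}^n\times\mathbb{R}$, $t\in T$, be such that $X_0\ne\emptyset$. With $\rho$ and $H$ as in (1.1) and (1.2),*

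$$\rho=d(0_{n+1},H).$$

*Proof.* We first note that, for $\alpha\ge0$,

$$x\in X_\alpha\iff z^\top\hat x\ge\alpha\|\hat x\|\quad\text{for all }z\in H.\tag{2.2}$$

Indeed, the minimum of $v^\top x-w$ over $(v,w)\in z_t+\alpha\mathbb{B}_{n+1}$ is $z_t^\top\hat x-\alpha\|\hat x\|$. So $x\in X_\alpha$ exactly when the inequality in (2.2) holds at every $z_t$. It then holds on all of $H$, because it is preserved by convex combinations and $(0_n,-1)^\top\hat x=1>0$.

[$\rho\le\delta$] If $x\in X_\alpha$, then (2.2) and the Cauchy–Schwarz inequality give $\|z\|\ge\alpha$ for all $z\in H$. Hence $\alpha\le\delta$.

[$\rho\ge\delta$] As $\rho\ge0$, it suffices to find a point of $X_\alpha$ when $0\le\alpha<\delta$. We have $b\le0$, since otherwise $(a,0)=p+b(0_n,-1)$ would be a point of $\operatorname{cl}H$ shorter than $p$. Take $x^0\in X_0$ and set

$$\varepsilon:=\frac{\delta-\alpha}{\|\hat x^0\|},\qquad y:=p+\varepsilon\hat x^0,\qquad x:=\frac{a+\varepsilon x^0}{\varepsilon-b}.\tag{2.3}$$

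Then $y=(\varepsilon-b)\hat x$ and $\|y\|\le2\delta-\alpha$. Each $z\in H$ satisfies $z^\top\hat x^0\ge0$ by (2.2), so (2.1) gives

$$z^\top y\ \ge\ \delta^2\ \ge\ \alpha(2\delta-\alpha)\ \ge\ \alpha\|y\|.$$

Dividing by $\varepsilon-b>0$ and applying (2.2), we obtain $x\in X_\alpha$. □

**Remark 2.2.** By the first paragraph of the proof, $X_\alpha$ is the set where the function $x\mapsto\inf_{t\in T}z_t^\top\hat x/\|\hat x\|$ is at least $\alpha$. This function is nonnegative at $x^0$, so its supremum is $\rho$. Thus, for a feasible nominal system,

$$\rho=d(0_{n+1},H)=\sup_{x\in\mathbb{R}^n}\ \inf_{t\in T}\frac{\bar v_t^\top x-\bar w_t}{\|(x,-1)\|}.$$

The last quantity is the consistency value of [2], and the identity is [6, Remark 2.4].

The following examples explain the role of $x^0$. The first shows that the feasibility assumption cannot be dropped, even when $\delta>0$.

**Example 2.3.** For the system $\{x\ge t,\ t\in\mathbb{N}\}$ in $\mathbb{R}$, we have $H=\{1\}\times\mathbb{R}$ and $\delta=1$. Nevertheless, every $X_\alpha$ is empty.

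When $b=0$, one might try simply to lower the last coordinate of $p$, instead of adding a multiple of $\hat x^0$. This can fail for unbounded data.

**Example 2.4.** Consider the system $\{x_1+tx_2\ge t,\ t\in\mathbb{R}\}$ in $\mathbb{R}^2$. Here

$$X_0=\mathbb{R}_+\times\{1\},\qquad H=\{(1,t,s):s\le t\},\qquad p=(1,0,0),$$

so $\rho=1$. The vector $(1,0,-\varepsilon)$ corresponds to the point $(1/\varepsilon,0)$, which is not even in $X_0$. In contrast, (2.3) with $x^0=(0,1)$ gives $x=\big(\sqrt2/(1-\alpha),\,1\big)$. For every $\alpha\in[0,1)$ this point lies in

$$X_\alpha=\Big\{(x_1,1):\ x_1\ge\alpha\sqrt{x_1^2+2}\Big\}.$$

## 3. Attainment and distance to infeasibility

We now draw two consequences, keeping the notation of Section 2. If $\rho=0$, the supremum in (1.1) is attained because $X_0\ne\emptyset$. In the remaining case, attainment depends only on the last coordinate of $p=(a,b)$, which satisfies $b\le0$.

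**COROLLARY 3.1. [Attainment of the radius]** *Suppose that $X_0\ne\emptyset$ and $\rho>0$. Then $X_\rho=\{-a/b\}$ if $b<0$, and $X_\rho=\emptyset$ if $b=0$.*

*Proof.* By Theorem 2.1, $\rho=\|p\|$. Let $x\in X_\rho$. The inequality in (2.2) extends to $\operatorname{cl}H$ by continuity, so $p^\top\hat x\ge\|p\|\,\|\hat x\|$. The equality case of the Cauchy–Schwarz inequality makes $p$ a positive multiple of $\hat x$. Hence $b<0$ and $x=-a/b$.

Conversely, let $b<0$ and $x:=-a/b$, so that $p=-b\hat x$. Dividing (2.1) by $-b$ gives $z^\top\hat x\ge\rho\|\hat x\|$ for all $z\in H$. Thus $x\in X_\rho$ by (2.2). □

**Remark 3.2.** If the radius is not attained, then $\delta>0$ and $b=0$, and (2.1) gives $\bar v_t^\top a\ge\delta^2>0$ for all $t\in T$. So $a$ is a recession direction of $X_0$ and $-a$ is not. This recovers [6, Proposition 2.2], by which the radius is attained whenever the recession cone of $X_0$ is a subspace. That condition is not necessary. For the single inequality $x\ge-1$ in $\mathbb{R}$, the recession cone is $\mathbb{R}_+$, while $p=(1,-1)$ and $X_\rho=\{1\}$.

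Finally, we obtain the formula of [2] for the distance from a feasible system to the infeasible ones. In [6] this formula is an input to the proof of Theorem 2.1.

**COROLLARY 3.3. [Distance to infeasibility]** *Suppose that $X_0\ne\emptyset$. Then $d(0_{n+1},H)$ is the infimum of*

$$\sup_{t\in T}\|(v_t,w_t)-(\bar v_t,\bar w_t)\|\tag{3.1}$$

*over all infeasible systems $\{v_t^\top x\ge w_t,\ t\in T\}$.*

*Proof.* If (3.1) equals some $\alpha<\delta$, then $X_\alpha\neq\emptyset$ by Theorem 2.1, and any of its points solves the perturbed system. So the infimum is at least $\delta$.

Conversely, let $z\in H$ and $\eta>0$. Write $z=\sum_t\lambda_tz_t-(0_n,s)$, where the sum is a finite convex combination and $s\ge0$. Define $(v_t,w_t):=z_t-z+(0_n,\eta)$ for $t\in T$. Combining the perturbed inequalities with the weights $\lambda_t$ gives $0\ge s+\eta$, so this system is infeasible. For it, (3.1) is at most $\|z\|+\eta$. Taking the infimum over $z$ and $\eta$ completes the proof. □

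## Appendix

For completeness, we include the textbook fact behind (2.1).

**LEMMA A.1.** *A nonempty closed convex set $C\subset\mathbb{R}^{n+1}$ has a unique point $p$ of least norm, and $z^\top p\ge\|p\|^2$ for all $z\in C$.*

*Proof.* A point $p$ of least norm exists because $C$ meets a sufficiently large closed ball about the origin in a nonempty compact set. For $z\in C$ and $s\in(0,1]$, convexity gives $\|p+s(z-p)\|^2\ge\|p\|^2$, that is,

$$2p^\top(z-p)+s\|z-p\|^2\ge0.$$

Letting $s\downarrow0$ proves the inequality. It implies $\|z-p\|^2\le\|z\|^2-\|p\|^2$, which gives uniqueness. □

## REFERENCES

Statement numbers for [5], [7] and [10] refer to the arXiv versions. Those for [6] refer to the revised manuscript of June 5, 2014.

[1] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, 2009.

[2] M. J. Cánovas, M. A. López, J. Parra and F. J. Toledo, *Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems*, Math. Program., 103 (2005), pp. 95–126.

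[3] M. J. Cánovas, M. A. López, J. Parra and F. J. Toledo, *Distance to ill-posedness for linear inequality systems under block perturbations: convex and infinite-dimensional cases*, Optimization, 60 (2011), pp. 925–946.

[4] T. D. Chuong and V. Jeyakumar, *An exact formula for radius of robust feasibility of uncertain linear programs*, J. Optim. Theory Appl., 173 (2017), pp. 203–226.

[5] M. A. Goberna, V. Jeyakumar and G. Li, *Calculating radius of robust feasibility of uncertain linear conic programs via semi-definite programs*, J. Optim. Theory Appl., 189 (2021), pp. 597–622; arXiv:2007.07599.

[6] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, *Robust solutions of multi-objective linear semi-infinite programs under constraint data uncertainty*, SIAM J. Optim., 24 (2014), pp. 1402–1419.

[7] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, *Robust solutions to multi-objective linear programs with uncertain data*, European J. Oper. Res., 242 (2015), pp. 730–743; arXiv:1402.3095.

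[8] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, *The radius of robust feasibility of uncertain mathematical programs: a survey and recent developments*, European J. Oper. Res., 296 (2022), pp. 749–763.

[9] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[10] A. Ramdas and J. Peña, *Towards a deeper geometric, analytic and algorithmic understanding of margins*, Optim. Methods Softw., 31 (2016), pp. 377–391; arXiv:1406.5311.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
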